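# Optimal Rates of Selection Methods for the Linearly Regular Multiple-Sets Split Feasibility Problem in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** A selection method for the multiple-sets split feasibility problem sees the constraints only through projections onto the sets farthest from query points of its choice. We determine how many selections are needed to reach accuracy $\varepsilon$ on linearly regular problems. The dimensions $n\ge2$, $m\ge1$ and the regularity constant $\kappa\ge\sqrt2$ are fixed, and the number of sets is arbitrary. As $L=\ln(1/\varepsilon)\to\infty$, the worst-case number is $\Theta(L/\ln L)$ for deterministic methods and $\Theta(L/\ln^2L)$ for randomized methods. Thus selection permits a uniform superlinear rate, and randomization saves an unbounded factor, already in the plane. The upper bounds require no smoothness and use only the largest distances. The lower bounds hold for half-spaces.

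**Key words:** *multiple-sets split feasibility problem, selection technique, superlinear convergence, oracle complexity, randomized algorithm*

**Mathematics Subject Classification:** *47J25, 65K05, 68Q25, 90C25*

## 1 Introduction

Let $C_1,\dots,C_s\subset\mathbb R^n$ and $Q_1,\dots,Q_t\subset\mathbb R^m$ be nonempty closed convex sets, and let $A\in\mathbb R^{m\times n}$. The multiple-sets split feasibility problem (MSFP) asks for a point of

$$S:=\Big\{x\in\bigcap_{i=1}^sC_i\ :\ Ax\in\bigcap_{j=1}^tQ_j\Big\}.\tag{1.1}$$

After rescaling $A$ and the sets $Q_j$, we assume $\|A\|\le1$. Censor *et al.* [4] introduced this model for inverse problems such as radiation therapy planning. For $s=t=1$, the standard method is Byrne's CQ algorithm [3].

The method of [4] averages $s+t$ projections at every step. The selection technique keeps only the farthest set of each family. This rule goes back to Agmon [1] and to Motzkin and Schoenberg [9], and Yao *et al.* [15] applied it to the MSFP. Gao, Li and Zhou [7] combined it with the CQ step:

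$$x_{k+1}=P_{C_{i_k}}\big(x_k-\gamma A^T(I-P_{Q_{j_k}})Ax_k\big),\tag{1.2}$$

where $C_{i_k}$ is farthest from $x_k$ and $Q_{j_k}$ is farthest from $Ax_k$. They were motivated by the slow progress of earlier methods near a solution, and their experiments show a clear gain. Still, (1.2) is in general no faster than linear. If $Q_1=\mathbb R^m$ and $C_1,C_2$ are lines meeting at angle $\pi/3$, every step after the first exactly halves the error. This raises the question of how fast *any* method built on selection can converge.

We answer it under linear regularity, the usual hypothesis for linear convergence [2]. Define the residual

$$r(x)=\max\Big\{\max_i\operatorname{dist}(x,C_i),\ \max_j\operatorname{dist}(Ax,Q_j)\Big\}.$$

For $\kappa\ge1$, let $\mathcal P(n,m,\kappa)$ be the class of problems (1.1), with arbitrary $s$ and $t$, such that

$$S\cap B(0,1)\ne\emptyset,\qquad \operatorname{dist}(x,S)\le\kappa\,r(x)\quad\text{for all }x\in B(0,2).\tag{1.3}$$

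Here $B(x,\rho)$ is the closed Euclidean ball.

A *selection* at $(x,y)\in\mathbb R^n\times\mathbb R^m$ returns the least indices $i,j$ for which $C_i$ is farthest from $x$ and $Q_j$ is farthest from $y$, together with $P_{C_i}(x)$ and $P_{Q_j}(y)$. A *selection method* knows $A$, $\kappa$ and $\varepsilon$, and learns about the sets only through selections. It may store all answers and perform any exact computation between them. Each iteration of (1.2) is simulated by the selection at $(x_k,Ax_k)$ when the sets are half-spaces and $x_k$ violates some $C_i$; in general, (1.2) also projects a second point onto the set just selected. Our lower bounds allow such further projections free of charge.

Let $T_{\rm det}(\varepsilon)$ be the least $k$ such that some deterministic method finds a point with $r(x)\le\varepsilon$ in at most $k$ selections, on every problem in $\mathcal P(n,m,\kappa)$. Define $T_{\rm ran}(\varepsilon)$ likewise for randomized methods that succeed with probability at least $1/2$ on every such problem.

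**Theorem 1.1.** *Let $n\ge2$, $m\ge1$, $\kappa\ge\sqrt2$, $N=\max\{n,m\}$ and $L=\ln(1/\varepsilon)$. There is an absolute constant $c_0>0$ such that, for all $L\ge L_0(n,m,\kappa)$,*

$$c_0\frac{L}{\ln L}\le T_{\rm det}(\varepsilon)\le30\,nN\frac{L}{\ln L},\qquad c_0\frac{L}{\ln^2L}\le T_{\rm ran}(\varepsilon)\le700\,nN\frac{L}{\ln^2L}.$$

So the best worst-case error after $k$ selections is $\exp(-\Theta(k\ln k))$ without randomization and $\exp(-\Theta(k\ln^2k))$ with it. In the lower bounds, the number of sets grows with $L$. In the upper bounds, the query $y$ may lie outside the range of $A$. If $A$ is onto, selections at pairs $(x,Ax)$ suffice.

To our knowledge, the best earlier bound that is uniform over this class is $O(L)$, which follows from linear convergence [2] or from cutting-plane methods [10]. Pang [11] obtained superlinear convergence by accumulating supporting half-spaces of all the sets, under a condition on their normal cones. Charisopoulos and Davis [5] gave a superlinear subgradient method for sharp semismooth problems. Its rate depends on a modulus of semismoothness, which (1.3) does not control. In one variable, bounds of the form $L/\ln L$ go back to Radzik's analysis of Newton's method [12], and our deterministic bound shares its use of monotone slopes.

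The algorithm rests on the following observation. Suppose that a unit vector $v$ lies within $\eta$ of the normal of a supporting half-space whose boundary passes very close to a solution $z$. Then the largest distance at a remote point $x+\gamma v$ reveals $\langle v,x-z\rangle$ to accuracy about $\eta\|x-z\|$. A basis of such vectors reduces the error by a factor of order $\eta$. It can be reused until the error reaches the offsets of those half-spaces, but these offsets cannot be seen in advance. A deterministic method can afford to list all candidates when $\ln(1/\eta)$ is of order $\ln L$. We give a randomized tree search that finds long-lived candidates when $\ln(1/\eta)$ is of order $\ln^2L$.

Section 2 constructs the algorithm, and Section 3 proves the upper bounds. Section 4 gives the examples that prove the lower bounds. Section 5 states what remains open.

## 2 The Selection Algorithm

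In Sections 2 and 3, the problem belongs to $\mathcal P(n,m,\kappa)$, and constants in $O(\cdot)$ depend only on $n,m,\kappa$. A $\tau$-net of a set is a subset that comes within $\tau$ of each of its points. Every subset of a ball of radius $\rho$ in $\mathbb R^d$ has a $\tau$-net with at most $(1+2\rho/\tau)^d$ points.

We first describe how to shrink a solution set that is not a single point. A *frame* consists of an affine subspace $Y\subset\mathbb R^n$ and a finite list of known balls. Let $\varphi(x)$ be the largest distance from $x$ to the sets $C_i$ and these balls, and put

$$\psi(y)=\max_j\operatorname{dist}(y,Q_j),\qquad f(x)=\max\{\varphi(x),\psi(Ax)\},\qquad Z=\{x\in Y:f(x)=0\}.$$

The three functions are convex and 1-Lipschitz, and one selection evaluates any of them. Also $Z\subset S$. For $\omega\ge1$, the frame is *$\omega$-regular* if $Z\ne\emptyset$ and $\operatorname{dist}(x,Z)\le\omega f(x)$ for all $x\in Y$.

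**Lemma 2.1.** *(1) The frame with $Y=\mathbb R^n$ and the single ball $B(0,2)$ is $9\kappa$-regular.*

*(2) Let a frame be $\omega$-regular. Suppose that $c,c'\in Y$ satisfy $\|c-c'\|=2a>0$ and both lie within $a/4$ of $Z$. Put $\bar c=(c+c')/2$. Replace $Y$ by $Y'=\{x\in Y:\langle x-\bar c,c-c'\rangle=0\}$ and add the ball $B(\bar c,4a)$. The new frame is $12\omega$-regular.*

*Proof.* (1) Let $x'$ be the projection of $x$ onto $B(0,2)$, and put $\tau=2\kappa f(x)$. Then $\|x-x'\|\le f(x)$ and $r(x')\le2f(x)$, so some $z\in S$ has $\|z-x'\|\le\tau$. Take $z_0\in S\cap B(0,1)$ and set $z'=(z+\tau z_0)/(1+\tau)$. Since $\|z\|\le2+\tau$, we have $z'\in Z$ and $\|z'-z\|\le\tau(3+\tau)/(1+\tau)\le3\tau$. Hence $\|x-z'\|\le9\kappa f(x)$.

(2) Let $f'$ and $Z'$ belong to the new frame. Fix $x\in Y'$ and put $\tau=\omega f'(x)$. If $\tau=0$, then $x\in Z'$. Otherwise choose $z\in Z$ with $\|z-x\|\le\tau$, so that $\|z-\bar c\|\le4a+2\tau$.

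Call the signed distance from $Y'$ within $Y$ the height. The height of $z$ lies in $[-\tau,\tau]$. The convex set $Z\cap B(\bar c,5a/4)$ has points of height at least $3a/4$ and at most $-3a/4$. It therefore contains a point $w$ for which $z'=(az+2\tau w)/(a+2\tau)$ has height zero. Moreover,

$$\|z'-\bar c\|\le\frac{a(4a+2\tau)+\frac52a\tau}{a+2\tau}\le4a,\qquad \|z'-z\|\le\frac{2\tau(\frac{21}4a+2\tau)}{a+2\tau}\le11\tau .$$

Thus $z'\in Z'$ and $\|x-z'\|\le12\tau$. □

Part (2) lowers $\dim Y$ by one. Every frame that we use is therefore $\lambda$-regular, where $\lambda:=9\cdot12^n\kappa$.

A *direction* is a unit vector $v$ of $\mathbb R^n$ or of $\mathbb R^m$, the two spaces being regarded as disjoint. In the first case put $(g_v,M_v)=(\varphi,I)$, and in the second put $(g_v,M_v)=(\psi,A)$. Let $Y_0=Y-Y$, and let $a_v$ be the orthogonal projection of $M_v^Tv$ onto $Y_0$. For $\gamma>0$, one selection evaluates

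$$D(x,v,\gamma):=1-\frac{g_v(M_vx+\gamma v)}{\gamma}.$$

For the analysis, let $z$ be the point of least norm in $Z$. The *offset* of a direction $u$ is

$$\delta(u):=\sup_y\big\{\langle u,y\rangle-g_u(M_uz+y)\big\}\in[0,\infty].\tag{2.1}$$

Part (2) of the next lemma is a quantitative form of an observation of Fitzpatrick [6]: a Lipschitz function is differentiable where it attains its Lipschitz constant as a slope.

**Lemma 2.2.** *In a $\lambda$-regular frame, the following hold.*

*(1) For directions $u,v$ in the same space and $\gamma>0$,*
$$0\le D(z,v,\gamma)\le\tfrac12\|v-u\|^2+\delta(u)/\gamma .$$
*If $D(z,v,\gamma)<1$, the second inequality is an equality for some $u$.*

*(2) For every $x\in Y$,*
$$\big|\gamma D(x,v,\gamma)-\langle a_v,z-x\rangle\big|\le2\gamma D(z,v,\gamma)+\frac{\|x-z\|^2}{2\gamma}.$$

*(3) Let $\tau>0$ and $\operatorname{diam}Z\le\tau$. For every unit $w\in Y_0$, some direction $u$ satisfies $\langle a_u,w\rangle\ge1/(2\lambda)$ and $\delta(u)\le2\tau$.*

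*Proof.* We omit the subscripts of $g$ and $M$. Wherever $g$ is positive, it has a unit subgradient $u$, namely the outer normal given by the projection onto a farthest set. If $u$ is a subgradient at $Mz+y$, the supremum in (2.1) is attained at $y$.

(1) The first inequality holds because $g(Mz)=0$ and $g$ is 1-Lipschitz. For the second, put $y=\gamma v$ in (2.1) and use $1-\langle u,v\rangle=\frac12\|v-u\|^2$. A unit subgradient at $Mz+\gamma v$ gives equality.

(2) Put $y=M(x-z)$, so that $\langle v,y\rangle=\langle a_v,x-z\rangle$ and $\|y\|\le\|x-z\|$. Then

$$g(Mz+\gamma v\pm y)\le\|\gamma v\pm y\|\le\gamma\pm\langle v,y\rangle+\frac{\|y\|^2}{2\gamma}.$$

Convexity and the bound with the minus sign give

$$g(Mz+\gamma v+y)\ge2g(Mz+\gamma v)-g(Mz+\gamma v-y)\ge\gamma+\langle v,y\rangle-2\gamma D(z,v,\gamma)-\frac{\|y\|^2}{2\gamma}.$$

Together with the bound with the plus sign, this proves the claim.

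(3) The point $x=z+2\tau w$ has $\operatorname{dist}(x,Z)\ge\tau$, so $f(x)\ge\tau/\lambda$. Choose the pair $(g,M)$ with $f(x)=g(Mx)$, and a unit subgradient $u$ of $g$ at $Mx$. Then $0\le\delta(u)=2\tau\langle a_u,w\rangle-f(x)$, which gives both inequalities. □

We arrange directions in trees of height $H$. Put $b=9^N$ and $\eta_h=2^{-h}/(20\lambda)$. The roots form $\eta_0$-nets of the two unit spheres, so there are $O(1)$ of them. A node $v$ of depth $h<H$ has exactly $b$ children, which form an $\eta_{h+1}$-net of $\{u:\|u\|=1,\ \|u-v\|\le2\eta_h\}$. Different nodes may carry the same vector. Every leaf lies within $4\eta_0$ of its root.

The height depends on the version of the algorithm:

$$\text{deterministic: }H=\Big\lfloor\frac{\ln L}{4\ln b}\Big\rfloor;\qquad\text{randomized: }\nu=\Big\lfloor\frac{\ln L}{10\ln b}\Big\rfloor,\quad H=\Big\lfloor\frac{\nu\ln L}{10}\Big\rfloor,\quad\alpha=\frac{\nu}{\nu+1}.$$

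In both versions, put

$$\eta=\eta_H,\quad E=\lceil\sqrt L\rceil,\quad\beta=(\varepsilon/\lambda)^{1/E},\quad\sigma_e=\beta^e,\quad\gamma_e=\frac{16E\lambda\sigma_e}{\eta^2},\quad\theta_e=2-\frac eE .$$

We take $L$ so large that $\nu,H\ge1$, $E\ge2$, and

$$\eta\le(26\lambda n)^{-2},\qquad\beta\le\frac{\eta^4}{16E\lambda}.\tag{2.2}$$

This is possible because $\ln(1/\eta)$ tends to infinity and is $O(\ln^2L)$, whereas $\ln(1/\beta)\sim\sqrt L$.

In stage $e$, with current point $c$, a node $v$ of depth $h$ *passes the test* if

$$D(c,v,\gamma_e)\le\Big(\theta_e-\frac1{2E}\Big)\eta_h^2.\tag{2.3}$$

The randomized version uses the following recursive procedure, in which all random choices are independent.

> **Search$(v)$.** If $v$ does not pass the test, report failure. If it passes and is a leaf, return $v$. Otherwise, for $i=1,2,\dots$, call Search on a uniformly random child of $v$. If that call returns a leaf, return this leaf. If it fails, report failure with probability $\alpha/i$, and otherwise go on to $i+1$.

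The permitted number of trials has Sibuya's distribution [13]. This stopping rule is a known way to turn a coin of bias $q$ into one of bias $q^\alpha$; see Mendo [8].

**Algorithm 1** Selection algorithm with reusable directions

**Initialization.** Take the frame of Lemma 2.1(1), and set $c=0$ and $e=0$.

**Step 1.** If $Y=\{c\}$, return $c$. Otherwise evaluate $f$ on a $\sigma_e$-net of the sphere $\{x\in Y:\|x-c\|=8\lambda\sigma_e\}$. If some net point $c'$ has $f(c')\le\sigma_e$, change the frame as in Lemma 2.1(2), replace $c$ by $(c+c')/2$, and repeat Step 1.

**Step 2.** Form a set $V$ of leaves.

- *Deterministic version.* Take all leaves that pass the test.
- *Randomized version.* For each root that passes the test, call Search on it until a leaf is returned, and put that leaf in $V$. Abandon the root if this would take more than $L^{1/4}$ calls, counting recursive ones.

**Step 3.** If the vectors $a_v$, $v\in V$, do not span $Y_0$, go to Step 4. Otherwise let $d=\dim Y$, and choose $v_1,\dots,v_d\in V$ maximizing $|\det(a_{v_1},\dots,a_{v_d})|$ in $Y_0$. Set $x=c$ and $\rho=8\lambda\sigma_e$. While $\rho>\sigma_{e+1}$, put $\gamma=\rho/\eta$, find $x^+\in Y$ from

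$$\langle a_{v_l},x^+-x\rangle=\gamma D(x,v_l,\gamma),\qquad l=1,\dots,d,\tag{2.4}$$

and replace $(x,\rho)$ by $(x^+,\sqrt\eta\,\rho)$. If the final point has $f(x)\le\sigma_{e+1}$, set $c=x$ and go to Step 5.

**Step 4.** Set $\sigma=\sigma_e$. While $\sigma>\sigma_{e+1}$, replace $c$ by a minimizer of $f$ over a $(\sigma/2)$-net of $Y\cap B(c,\lambda\sigma)$, and halve $\sigma$.

**Step 5.** Set $e=e+1$. If $e=E$, return $c$. Otherwise go to Step 1.

Random choices affect only the cost of the algorithm, as the next lemma shows.

**Lemma 2.3.** *Algorithm 1 always returns a point within $\varepsilon$ of $S$. Whenever Step 2 is reached, $Z\subset B(c,8\lambda\sigma_e)$.*

*Proof.* We show by induction that stage $e$ starts with $c\in Y$ and $f(c)\le\sigma_e$. For $e=0$, this follows from (1.3).

In Step 1, both $c$ and $c'$ lie within $\lambda\sigma_e$ of $Z$, so Lemma 2.1(2) applies with $a=4\lambda\sigma_e$. By convexity, the midpoint satisfies $f\le\sigma_e$ in the new frame. If no $c'$ is found, then $Z$ misses the sphere, since $f$ is 1-Lipschitz. As $Z$ is convex and meets $B(c,\lambda\sigma_e)$, it lies inside the sphere.

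In Step 4, the inequality $f(c)\le\sigma$ implies that $B(c,\lambda\sigma)$ meets $Z$, so some net point has $f\le\sigma/2$. Hence each completed stage ends with $f(c)\le\sigma_{e+1}$. The output satisfies either $Z=\{c\}$ or $\operatorname{dist}(c,Z)\le\lambda\sigma_E=\varepsilon$. □

## 3 Convergence Analysis

We must show that the slow Step 4 is rarely used. The main ingredient concerns trees only.

Call a set $\mathcal A$ of nodes *viable* if every non-leaf node in $\mathcal A$ has a child in $\mathcal A$. The *$\mathcal A$-search* is the procedure Search with the test replaced by membership in $\mathcal A$. Let $p_{\mathcal A}(v)$ be the probability that it returns a leaf when called on $v$.

**Lemma 3.1.** *Let $\mathcal A'\subset\mathcal A$ be viable sets that both contain a root $o$. Call the $\mathcal A$-search on $o$ until it returns a leaf. Then:*

*(1) $b^{-\nu}\le p_{\mathcal A'}(o)\le p_{\mathcal A}(o)\le1$.*

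*(2) The expected number of calls is at most $(H+1)b^{\nu+1}$.*

*(3) The probability that some node of $\mathcal A\setminus\mathcal A'$ is called is at most*

$$(H+1)\,b^\nu\alpha^{-H}\ln\frac{p_{\mathcal A}(o)}{p_{\mathcal A'}(o)}.$$

*Proof.* Write $p=p_{\mathcal A}$, and let $q(v)$ be the mean of $p$ over the children of $v$. Define $p',q'$ in the same way for $\mathcal A'$. Clearly $p=0$ outside $\mathcal A$, and $p=1$ on the leaves in $\mathcal A$.

Let $v\in\mathcal A$ be a non-leaf node with $q(v)>0$. By the binomial series, the expected number of trials in one call on $v$ is

$$\sum_{k\ge0}(1-q(v))^k\prod_{i=1}^k\Big(1-\frac\alpha i\Big)=q(v)^{\alpha-1}.$$

Each trial succeeds with probability $q(v)$, and at most one trial succeeds. Therefore

$$p(v)=q(v)^\alpha.\tag{3.1}$$

Since $(b^{-\nu}/b)^\alpha=b^{-\nu}$, viability and induction from the leaves give $p\ge b^{-\nu}$ on $\mathcal A$, and $q\ge b^{-\nu-1}$ on its non-leaf nodes. The same induction applies to $\mathcal A'$ and gives $p'\le p$. This proves (1).

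Let $J(v)$ be the expected total number of calls on $v$, and put $\mu(v)=J(v)p(v)$. We have $J(o)=1/p(o)$. If $v'$ is a child of $v\in\mathcal A$, then $J(v')=J(v)q(v)^{\alpha-1}/b$. By (3.1),

$$\mu(o)=1,\qquad\mu(v')=\mu(v)\frac{p(v')}{b\,q(v)}.$$

Thus $\mu(v)$ is the probability that $v$ lies on a random root-to-leaf path with transition probabilities $p(v')/(b\,q(v))$. In particular, $\mu$ sums to one at every depth.

The children of a node $v\in\mathcal A$ receive $\mu(v)/q(v)\le b^{\nu+1}\mu(v)$ calls in expectation. Summing over $v$ and adding $J(o)\le b^\nu$ proves (2).

For $v\in\mathcal A$, let $\pi(v)$ be the probability that the random path started at $v$ lies entirely in $\mathcal A'$. We claim that, if $v$ is $h$ levels above the leaves,

$$\pi(v)\ge\big(p'(v)/p(v)\big)^{\alpha^{-h}}.\tag{3.2}$$

This is clear if $v\notin\mathcal A'$ or $h=0$. Otherwise put $a=\alpha^{-(h-1)}\ge1$, and sum over the children $v'$ of $v$ that lie in $\mathcal A$. Induction and Jensen's inequality give

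$$\pi(v)\ge\sum_{v'}\frac{p(v')}{b\,q(v)}\Big(\frac{p'(v')}{p(v')}\Big)^a\ge\Big(\frac{q'(v)}{q(v)}\Big)^a=\Big(\frac{p'(v)}{p(v)}\Big)^{a/\alpha}.$$

This proves (3.2), and hence $1-\pi(o)\le\alpha^{-H}\ln(p(o)/p'(o))$. The path has $H+1$ nodes, so the probability in (3) is at most

$$\sum_{v\in\mathcal A\setminus\mathcal A'}J(v)\le b^\nu\sum_{v\in\mathcal A\setminus\mathcal A'}\mu(v)\le b^\nu(H+1)(1-\pi(o)).\qquad\square$$

Now fix a frame. For $0\le e\le E+1$, let $\mathcal A_e$ consist of the nodes $v$, of any depth $h$, for which some direction $u$ in the same space satisfies

$$\delta(u)\le\gamma_e,\qquad\tfrac12\|v-u\|^2\le\theta_e\eta_h^2.\tag{3.3}$$

These sets depend on the frame, but not on the iterates.

**Lemma 3.2.** *The sets $\mathcal A_e$ are viable and decrease with $e$. In Step 2 of stage $e$, every node in $\mathcal A_{e+2}$ passes the test, and every node that passes belongs to $\mathcal A_e$.*

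*Proof.* The sets decrease because $\gamma_e$ and $\theta_e$ do. Note that $\frac12\le\theta_e\le2$. If (3.3) holds and $h<H$, then $\|v-u\|\le2\eta_h$. Some child of $v$ therefore lies within $\eta_{h+1}$ of $u$, and this child belongs to $\mathcal A_e$.

By Lemma 2.3,

$$|D(c,v,\gamma_e)-D(z,v,\gamma_e)|\le\frac{8\lambda\sigma_e}{\gamma_e}\le\frac{\eta_h^2}{2E}.\tag{3.4}$$

If $v$ passes, then $D(z,v,\gamma_e)\le\theta_e\eta_h^2<1$, and the equality case of Lemma 2.2(1) gives (3.3). If $v\in\mathcal A_{e+2}$, then Lemma 2.2(1) and (2.2) give

$$D(z,v,\gamma_e)\le\theta_{e+2}\eta_h^2+\beta^2\le(\theta_e-1/E)\eta_h^2 .$$

By (3.4), the node passes. □

Call the set $V$ of stage $e$ *good* if $V\subset\mathcal A_{e+2}$ and $V$ contains a descendant of every root in $\mathcal A_{e+2}$.

**Lemma 3.3.** *If $V$ is good and $\operatorname{diam}Z\le\sigma_{e+2}$, then stage $e$ does not use Step 4.*

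*Proof.* Let $w\in Y_0$ be a unit vector. Take $u$ from Lemma 2.2(3) with $\tau=\sigma_{e+2}$. Since $\delta(u)\le\gamma_{e+2}$, a root within $\eta_0$ of $u$ belongs to $\mathcal A_{e+2}$. Hence some $v\in V$ lies within $5\eta_0=1/(4\lambda)$ of $u$, and so $\langle a_v,w\rangle\ge1/(4\lambda)$.

It follows that the vectors $a_v$, $v\in V$, span $Y_0$. By Cramer's rule and the choice of $v_1,\dots,v_d$, each of them is a combination of the $a_{v_l}$ with coefficients in $[-1,1]$. Therefore

$$\|y\|\le4\lambda n\max_l|\langle a_{v_l},y\rangle|\qquad(y\in Y_0).\tag{3.5}$$

Every $\gamma$ used in Step 3 exceeds $\sigma_{e+1}$. Since $v_l\in\mathcal A_{e+2}$, Lemma 2.2(1) and (2.2) give

$$D(z,v_l,\gamma)\le2\eta^2+\gamma_{e+2}/\sigma_{e+1}\le3\eta^2 .$$

Suppose that $\|x-z\|\le\rho$, which holds initially by Lemma 2.3. By (2.4) and Lemma 2.2(2),

$$|\langle a_{v_l},x^+-z\rangle|\le6\eta^2\gamma+\frac{\rho^2}{2\gamma}=\frac{13}2\eta\rho .$$

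Now (3.5) and (2.2) give $\|x^+-z\|\le26\lambda n\eta\rho\le\sqrt\eta\,\rho$. So $\|x-z\|\le\rho$ throughout Step 3, and its final point has $f(x)\le\sigma_{e+1}$. □

**Theorem 3.4.** *Let $L\ge L_0(n,m,\kappa)$. On every problem in $\mathcal P(n,m,\kappa)$, Algorithm 1 returns a point within $\varepsilon$ of $S$. The deterministic version uses at most $30\,nNL/\ln L$ selections. The randomized version uses at most $700\,nNL/\ln^2L$ selections, both in expectation and with probability at least $1-L^{-1/20}$.*

*Proof.* Correctness is Lemma 2.3. Each net in Steps 1 and 4 has $O(1)$ points. Over the whole run, Step 1 therefore uses $O(\sqrt L)$ selections. Step 2 uses $O(EL^{1/4})=O(L^{3/4})$. Since $\ln(1/\eta)\ge H\ln2$, Step 3 uses at most

$$E\Big(1+n+\frac{2n\ln(8\lambda/\beta)}{\ln(1/\eta)}\Big)\le\frac{3nL}{H}+O(\sqrt L).$$

Each use of Step 4 costs $O(\sqrt L)$. If $X$ is the number of these uses, the total is at most

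$$3nL/H+O(L^{3/4})+O(X\sqrt L).\tag{3.6}$$

At most $n$ frames reach Step 2, so it suffices to bound the contribution of one frame to $X$. Whenever stage $e$ reaches Step 2, Lemma 2.3 and (2.2) give $\operatorname{diam}Z\le16\lambda\sigma_e\le\sigma_{e-1}$. Within a frame, the condition $\operatorname{diam}Z\le\sigma_{e+2}$ thus fails in at most three of these stages. By Lemma 3.3, it remains to count the stages in which $V$ is not good.

*Deterministic version.* If no leaf belongs to $\mathcal A_e\setminus\mathcal A_{e+2}$, then $V$ is the set of leaves in $\mathcal A_{e+2}$, by Lemma 3.2. This set is good by viability. There are $O(b^H)=O(L^{1/4})$ leaves, and each belongs to $\mathcal A_e\setminus\mathcal A_{e+2}$ for at most two values of $e$. Hence $X=O(L^{1/4})$.

*Randomized version.* Condition on the run up to the creation of the frame. This fixes all the sets $\mathcal A_e$. Fix a root $o$. If $o\notin\mathcal A_e$, it contributes nothing to $V$. There are at most two stages with $o\in\mathcal A_e\setminus\mathcal A_{e+2}$.

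Suppose that $o\in\mathcal A_{e+2}$. Run the actual search and the $\mathcal A_e$-search with the same random choices. By Lemma 3.2, they agree until a node of $\mathcal A_e\setminus\mathcal A_{e+2}$ is called. Thus the actual search returns a leaf in $\mathcal A_{e+2}$, unless the $\mathcal A_e$-search calls such a node or makes more than $L^{1/4}$ calls.

Our parameters satisfy $b^\nu\le L^{1/10}$ and $\alpha^{-H}\le\exp(H/\nu)\le L^{1/10}$. By Lemma 3.1 and Markov's inequality, the exceptional event has probability at most

$$(H+1)L^{1/5}\ln\frac{p_{\mathcal A_e}(o)}{p_{\mathcal A_{e+2}}(o)}+(H+1)\,b\,L^{-3/20}.\tag{3.7}$$

This bound holds conditionally on any history that reaches Step 2 of stage $e$ in this frame.

Sum (3.7) over all $e<E$ with $o\in\mathcal A_{e+2}$. By Lemma 3.1(1), the logarithms telescope to at most $2\nu\ln b\le\ln L$. There are $O(1)$ roots and $H=O(\ln^2L)$, so

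$$\mathbb EX=O\big(L^{1/5}\ln^3L+L^{7/20}\ln^2L\big)=O(L^{2/5}).$$

In both versions, the last two terms of (3.6) have expectation $O(L^{9/10})$. The first term is $(12\ln9+o(1))\,nNL/\ln L$ in the deterministic version and $(300\ln9+o(1))\,nNL/\ln^2L$ in the randomized one. Since $12\ln9<27$ and $300\ln9<660$, the bounds follow. The probability estimate is Markov's inequality applied to $X$. □

Neither $\kappa$ nor the target accuracy has to be known.

**Corollary 3.5.** *There are an absolute constant $c_1>0$ and a randomized selection method, given neither $\kappa$ nor $\varepsilon$, with the following property. On every problem in $\bigcup_\kappa\mathcal P(n,m,\kappa)$, its approximation $x_k$ after $k$ selections almost surely satisfies*

$$r(x_k)\le\exp\Big(-\frac{c_1\,k\ln^2k}{nN}\Big)\quad\text{for all sufficiently large }k.$$

*Proof.* Choose $\kappa_i\to\infty$ so slowly that $2^i\ge L_0(n,m,\kappa_i)$ for all $i\ge i_0$. For $i=i_0,i_0+1,\dots$, run the randomized version with $L=2^i$ and $\kappa=\kappa_i$, and abort it at the bound of Theorem 3.4. Evaluate $r$ at each output, and let $x_k$ be the best output so far.

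By the Borel–Cantelli lemma, almost surely all late runs finish with residual at most $\exp(-2^i)$. The runs up to number $i+1$ use at most an absolute constant times $nN2^i/i^2$ selections. This gives the stated rate. □

## 4 Worst-Case Examples

Both examples take $t=1$ and $Q_1=\mathbb R^m$, so only the sets $C_i$ matter. We work in the plane. For $n>2$, take the product of each set with $\mathbb R^{n-2}$. We also let each selection reveal the whole selected set. Further projections onto sets already selected, as in (1.2), then give no additional information.

Angles are taken modulo $\pi/2$, and $d$ denotes distance on this circle, so $d\le\pi/4$. For a nonempty finite set $\Theta$ of such angles, let $U(\Theta)$ be the set of all unit vectors whose angle lies in $\Theta$. A nonzero vector $y$ of angle $\vartheta$ satisfies

$$\max_{u\in U(\Theta)}\langle u,y\rangle=\|y\|\cos d(\vartheta,\Theta).\tag{4.1}$$

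Fix an integer $G\ge7$, and put $w=\pi/(2G)<1/4$. The *grid* consists of the $G$ multiples of $w$ on the circle. Given nonempty subsets $\Theta_0,\dots,\Theta_J$ of the grid and numbers $\xi_0,\dots,\xi_J\in[0,\frac12]$, put

$$\rho_j=(w^3/7)^{j+1},\qquad z_{-1}=0,\qquad z_j=z_{j-1}+\rho_{j-1}\xi_j\,(1,0)^T.$$

The half-planes of *level* $j$ are

$$\{x:\langle u,x-z_j\rangle\le\rho_j\},\qquad u\in U(\Theta_j),\tag{4.2}$$

except that the right-hand side is $0$ at the last level $J$. We number them by level, and by the angle of $u$ within a level.

For $-1\le j<l\le J$ we have $\|z_l-z_j\|\le\rho_j$. Hence $\|z_J\|\le1$, and $z_J$ belongs to every half-plane. By (4.1), the last level gives $r(x)\ge\|x-z_J\|/\sqrt2$. So $S=\{z_J\}$, and the problem belongs to $\mathcal P(2,m,\sqrt2)$.

**Lemma 4.1.** *Let $j<J$, and let $\vartheta$ be the angle of $y-z_j$. Suppose that*

$$\|y-z_j\|\ge w\rho_{j-1},\qquad d(\vartheta,\Theta_l)\ge d(\vartheta,\Theta_j)+w\quad\text{for all }l>j.\tag{4.3}$$

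*Then $r(y)>\rho_j$, and every half-plane farthest from $y$ has level at most $j$.*

*Proof.* Let $F_l$ be the largest signed violation of a constraint of level $l$ at $y$. By (4.1),

$$F_j=\|y-z_j\|\cos d(\vartheta,\Theta_j)-\rho_j,\qquad F_l\le\|y-z_j\|\cos d(\vartheta,\Theta_l)+\rho_j\quad(l>j).$$

The first cosine exceeds the second by at least $1-\cos w\ge w^2/3$. Therefore

$$F_j-F_l\ge w^3\rho_{j-1}/3-2\rho_j=\rho_j/3>0 .$$

Also $F_j\ge w\rho_{j-1}/\sqrt2-\rho_j>\rho_j$. □

Consider a method with queries $y_0,\dots,y_{k-1}$ and output $y_k$, and let $J>k$. In its *truncated run*, the query $y_j$ is answered using only the levels $0,\dots,j$. Suppose that $y_j$ satisfies (4.3) at level $j$ for every $j\le k$ in the truncated run. By Lemma 4.1 and induction, this run then coincides with the true run, and $r(y_k)>\rho_k$.

### 4.1 Example 1: deterministic methods

We use a resisting oracle in the sense of [10].

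**Theorem 4.2.** *There is an absolute constant $c_2$ with the following property. Let $n,k\ge2$. For every deterministic method with at most $k$ selections, there is a problem in $\mathcal P(n,m,\sqrt2)$, with $O(k^2)$ half-spaces, on which the output has residual greater than $\exp(-c_2k\ln k)$.*

*Proof.* Take $G=2k+7$ and $J=k+1$, and let $\Theta_0$ be the whole grid. We build the problem along the truncated run.

At step $j\le k$, the point $y_j$ is determined by the earlier answers. Choose $\xi_j\in\{0,\frac12\}$ so that $\|y_j-z_j\|\ge\rho_{j-1}/4$. Let $\vartheta_j$ be the angle of $y_j-z_j$, and put

$$\Theta_{j+1}=\{\zeta\in\Theta_j:\ d(\vartheta_j,\zeta)\ge d(\vartheta_j,\Theta_j)+w\}.$$

The removed angles lie in two half-open arcs of length $w$, so at most two are removed. Hence $\Theta_J\ne\emptyset$. Finally, put $\xi_J=0$.

The sets $\Theta_j$ decrease, so (4.3) holds for every $j\le k$. Thus $r(y_k)>(w^3/7)^{k+1}$, where $w=\pi/(4k+14)$. There are at most $4G(J+1)$ half-planes. □

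### 4.2 Example 2: randomized methods

Against a randomized method, the problem must be fixed before the queries are known. We hide the normals of later levels among those of the current level, at about $\log_2k$ nested angular scales, and then average as in [14].

**Theorem 4.3.** *There is an absolute constant $c_3$ with the following property. Let $n,k\ge2$. For every randomized method with at most $k$ selections, there is a problem in $\mathcal P(n,m,\sqrt2)$, with $\exp(O(\ln^2k))$ half-spaces, on which the output has residual greater than $\exp(-c_3k\ln^2k)$ with probability at least $3/4$.*

*Proof.* Put

$$R=\lceil\log_2(k+2)\rceil,\qquad J=2^R-1,\qquad K=4(k+1)(3R+7)+2,\qquad G=K^R.$$

For an angle $\vartheta\in[0,\pi/2)$, let $\vartheta[1],\dots,\vartheta[R]$ be the base-$K$ digits of $\lfloor\vartheta/w\rfloor$. Write each level $j$ in binary as $j_1\cdots j_R$. In both cases the most significant digit comes first.

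For each binary word $\omega$ of length less than $R$, choose $h(\omega)$ uniformly from $\{1,\dots,K-2\}$. Choose each $\xi_j$ uniformly from $[0,\frac12]$. All these choices are independent. Let

$$\Theta_j=\{\zeta\text{ in the grid}:\ \zeta[i]=h(j_1\cdots j_{i-1})\text{ for every }i\text{ with }j_i=1\}.$$

We first show that the angular condition in (4.3) holds whenever

$$|\vartheta[i]-h(j_1\cdots j_{i-1})|\ge2\quad\text{for every }i\text{ with }j_i=0.\tag{4.4}$$

Let $l>j$ and $\zeta\in\Theta_l$. At the first position $i$ where $l$ and $j$ differ, we have $l_i=1$ and $j_i=0$. Thus $\zeta[i]=\bar h$, where $\bar h=h(j_1\cdots j_{i-1})$.

Consider the angles whose first $i-1$ digits agree with those of $\zeta$ and whose $i$-th digit is $\bar h-1$, $\bar h$ or $\bar h+1$. They form three consecutive arcs, and $\zeta$ lies in the middle one. By (4.4), none of the arcs contains $\vartheta$. Each outer arc contains a point of $\Theta_j$, because levels $j$ and $l$ impose the same conditions before position $i$, and level $j$ leaves digit $i$ free.

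A shortest arc from $\zeta$ to $\vartheta$ crosses one of the outer arcs completely. It therefore passes through a grid point of $\Theta_j$ other than $\zeta$. This gives $d(\vartheta,\zeta)\ge d(\vartheta,\Theta_j)+w$, as required.

Now consider the truncated run, and fix $j\le k$. The point $y_j$ depends only on the method's random choices and on the levels below $j$. In particular, it is independent of $\xi_j$, and

$$\mathbb P\big(\|y_j-z_j\|<w\rho_{j-1}\big)\le4w\le\frac7{K-2}.$$

If $j_i=0$, the variable $h(j_1\cdots j_{i-1})$ is used only by levels whose binary expansion begins with $j_1\cdots j_{i-1}1$. All of these exceed $j$. This variable is therefore independent of the angle of $y_j-z_j$, and (4.4) fails for that angle with probability at most $3R/(K-2)$.

By the union bound, (4.3) holds for all $j\le k$ with probability at least

$$1-\frac{(k+1)(3R+7)}{K-2}=\frac34 .$$

On this event, $r(y_k)>\rho_k$, and

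$$\ln(1/\rho_k)\le(k+1)(3R\ln K+\ln7)=O(k\ln^2k).$$

Averaging over the random problem gives a fixed problem with the same probability bound. It has at most $4(2K)^R$ half-planes. □

*Proof of Theorem 1.1.* The upper bounds follow from Theorem 3.4, since $r(x)\le\operatorname{dist}(x,S)$. If $k\ge2$ selections suffice, then Theorem 4.2 gives $c_2k\ln k>L$ in the deterministic case, and Theorem 4.3 gives $c_3k\ln^2k>L$ in the randomized case. Either $k>L$ or $\ln k\le\ln L$, and in both cases the lower bounds follow. □

## 5 Conclusion

For linearly regular problems with fixed $n\ge2$, $m$ and $\kappa\ge\sqrt2$, and with arbitrarily many sets, we have determined the best rate that selection can give. After $k$ selections, the optimal worst-case error is $\exp(-\Theta(k\ln k))$ for deterministic methods and $\exp(-\Theta(k\ln^2k))$ for randomized ones.

These are asymptotic results in exact arithmetic. The threshold $L_0$ in our proof is very large, and we make no claim that Algorithm 1 outperforms (1.2) at ordinary precision. We have not determined the sharp dependence on the dimensions, or the complexity of selection when $s+t$ is bounded.
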